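# Convergence of Federated Adapter Averaging Without a Drift Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main guarantee for the FedSLM framework of Zhu et al. is a nonconvex convergence bound for federated averaging of low-rank adapters. Its proof, like the standard proofs under the same assumptions, rests on a client-drift lemma obtained by solving a recursion or an implicit inequality. We give a proof with neither step. From each local gradient we subtract, in the analysis only, the client's gradient offset at the start of the round. The offsets cancel at the server, and the descent inequality then contains a negative term that pays for the movement of every client. One Cauchy–Schwarz estimate, used twice, completes the argument. The resulting bound improves the original term by term, allows step sizes $8/3$ times as large, and has no heterogeneity floor.

## I. Introduction

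Federated averaging (FedAvg) [2] trains a shared model by alternating local stochastic gradient steps with averaging at a server. Zhu et al. [1] use it to fine-tune compressed foundation models, in which each client trains a square adapter between two frozen SVD factors. Their main theorem [1, Theorem 1] bounds the average squared gradient norm of the aggregated adapters. Their other two theorems, on cross-group fusion, follow from the triangle inequality and are not treated here.

The difficulty in this theorem is a *circular dependence*. The distance a client travels depends on the gradients it meets, and the error in those gradients depends on the distance it has traveled. Earlier proofs deal with this in three ways.

One approach derives a recursion over local steps and unrolls it [3]–[5]. This is the route of [1]. A second bounds the accumulated drift by a small multiple of itself and solves the inequality [6], [7]. A third avoids the problem through stronger hypotheses, such as bounded gradients [8] or identical client objectives [9].

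We give an argument that (i) needs only the assumptions of [1], (ii) never solves for the drift, and (iii) recovers every stated constant. It combines the absorption step that Zhou and Cong [9] use for identical clients with the gradient correction of DANE [11] and SCAFFOLD [3]. The correction appears only in the proof, and the algorithm is unchanged.

This paper makes two contributions.

- **A shorter proof.** We prove [1, Theorem 1] without a drift lemma. The step size enters through the single condition $2a+2a^2\le1$, where $a$ is the step size times the smoothness constant times the number of local steps.
- **A stronger bound than that of [1].** Every term is reduced, and the constant term that [1] calls irreducible disappears. Rates of this order are already known for FedAvg [3], [5]–[7], so our claim of novelty concerns the proof.

## II. Background and Related Work

We group earlier analyses by how they control the local trajectories.

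### A. Recursion-Based Drift Bounds

Karimireddy et al. [3] and Reddi et al. [4, Lemma 3] compare the squared drift at consecutive local steps. They apply Young's inequality with a weight tuned to the number $E$ of steps, obtain a growth factor $1+O(1/E)$, and bound the resulting geometric sum. Yang et al. [5] build on this estimate, and Zhu et al. [1] state a version of it with a sketched induction. The outcome contains the squared global gradient. It must therefore be substituted into the descent inequality, where a second absorption takes place.

### B. Self-Bounding Drift Estimates

Wang et al. [6] sum the drift over a round, bound the sum in terms of itself, and rearrange. This is the simplest earlier route we know under the present assumptions, and it is reused in [12]. Yu et al. [7] argue similarly for the distance to the averaged local iterate. Recent analyses also keep a separate drift or radius lemma [13, Lemma 6], [14, Lemma D.13]. The argument of [6] avoids the geometric sum but still has two absorptions, one to solve for the drift and one in the descent inequality.

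### C. Direct Arguments Under Stronger Hypotheses

If stochastic gradients have bounded second moments, the drift bound is immediate [8]. The work closest to ours is that of Zhou and Cong [9]. They bound the drift by the local gradient norms and cancel these against negative terms from the polarization identity. We borrow this step. Their theorem requires all clients to share one objective. Haddadpour and Mahdavi [10] allow different objectives but bound a gradient-diversity ratio, which forces every local gradient to vanish wherever the global gradient does. None of these hypotheses follows from those of [1].

### D. Gradient Correction

DANE [11] and SCAFFOLD [3] modify local training by subtracting the difference between the local and global gradients, or an estimate of it. We use the same difference to analyze uncorrected FedAvg. To our knowledge, it has not previously been used to carry the argument of [9] over to heterogeneous clients.

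## III. Proposed Method

We fix one compression group and one layer, as in the theorem of [1], and omit the group index. We write $x$, $T$, $G$ for the quantities denoted there by $\boldsymbol\Sigma$, $T_1$, $G_i$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm.

### A. Problem Formulation

The frozen factors are

$$
\mathbf U=\mathbf U^\circ\boldsymbol\Lambda^{1/2}\mathbf S^{-1},
\qquad
\mathbf V=\mathbf S\boldsymbol\Lambda^{1/2}\mathbf V^\circ .
\tag{1}
$$

Here $\mathbf U^\circ$ has orthonormal columns, $\mathbf V^\circ$ has orthonormal rows, $\mathbf S$ is invertible, and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ lists the retained singular values in nonincreasing order.

Client $c$ has a task loss $\mathcal L_c$ and holds a fraction $p_c$ of the data, so $\sum_cp_c=1$. For an adapter $x\in\mathbb R^{r\times r}$, put

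$$
f_c(x)\triangleq\mathcal L_c(\mathbf Ux\mathbf V),
\qquad
f\triangleq\sum_cp_cf_c .
$$

Training starts at $x_0=\mathbf I_r$. In round $t$, each client takes $E\ge1$ steps of size $\eta>0$, and the server averages the results:

$$
y_{c,0}=x_t,\qquad
y_{c,e+1}=y_{c,e}-\eta\bigl(\nabla f_c(y_{c,e})+\xi_{c,e}\bigr),\qquad
x_{t+1}=\sum_cp_c\,y_{c,E}.
\tag{2}
$$

The term $\xi_{c,e}$ is the stochastic gradient error at step $e\in\{0,\dots,E-1\}$. We suppress the round index on local quantities.

### B. Centered Local Gradients

Within round $t$, define the global gradient, the client offsets, and the *centered local gradients* by

$$
g\triangleq\nabla f(x_t),\qquad
b_c\triangleq\nabla f_c(x_t)-g,\qquad
u_{c,e}\triangleq\nabla f_c(y_{c,e})-b_c .
$$

Since $\sum_cp_cb_c=0$, the update (2) gives

$$
y_{c,k}-x_t=-\eta\sum_{e<k}(u_{c,e}+b_c+\xi_{c,e}),
\qquad
x_{t+1}-x_t=-\eta\sum_cp_c\sum_{e<E}(u_{c,e}+\xi_{c,e}).
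\tag{3}
$$

The definitions also give

$$
u_{c,e}-g=\nabla f_c(y_{c,e})-\nabla f_c(x_t).
\tag{4}
$$

The purpose of centering can be seen in the polarization identity

$$
-2\langle g,v\rangle=-\|g\|^2-\|v\|^2+\|v-g\|^2 .
\tag{5}
$$

If $v$ is the average of the local gradients over clients, then $-\|v\|^2$ cannot pay for the individual trajectories, because the gradients may cancel. If $v$ is one client's gradient, it can, but $\|v-g\|^2$ then contains a heterogeneity error that does not shrink with $\eta$. The choice $v=u_{c,e}$ avoids both problems. It keeps a negative term for each client, and by (4) its error is caused only by movement within the round.

## IV. Theoretical Analysis

We first state the convergence bound and then compare it with that of [1]. The proofs are in the Appendix.

**Definition 1 (Effective smoothness constant [1]).** With $\kappa(\mathbf S)\triangleq\|\mathbf S\|_2\|\mathbf S^{-1}\|_2$ and $L$ as below, set $L_{\rm eff}\triangleq L\lambda_1^2\kappa(\mathbf S)^2$.

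### A. Convergence Analysis

The hypotheses are those of [1, Assumption 1].

**Assumption 1.**

**(a) Smoothness.** Each $\mathcal L_c$ has an $L$-Lipschitz gradient.

**(b) Unbiased noise of bounded variance.** Conditionally on the history preceding its step, each $\xi_{c,e}$ has mean zero and second moment at most $\sigma^2$.

**(c) Bounded heterogeneity.** For every $x$, $\ \sum_cp_c\|\nabla f_c(x)-\nabla f(x)\|^2\le G^2$.

Part (b) spells out the usual convention, also used in the proof in [1], that each step makes a fresh call to the gradient oracle. Independence between clients is not required. We write $\Delta_0\triangleq f(x_0)-\inf f$.

**Theorem 1 (Convergence without a heterogeneity floor).** *Under Assumption 1, if $\eta\le1/(3L_{\rm eff}E)$, then for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2
\le
\underbrace{\frac{2\Delta_0}{\eta ET}}_{\text{optimization}}
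+\underbrace{2L_{\rm eff}\,\eta\,\sigma^2}_{\text{stochastic}}
+\underbrace{2L_{\rm eff}^2\,\eta^2E\,(\sigma^2+EG^2)}_{\text{client drift}} .
\tag{6}
$$

*In particular, for $T\ge9E$ and $\eta=1/(L_{\rm eff}\sqrt{TE})$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2
\le\frac{2(L_{\rm eff}\Delta_0+\sigma^2)}{\sqrt{TE}}+\frac{2(\sigma^2+EG^2)}{T}.
\tag{7}
$$

Heterogeneity enters (6) only with a factor $\eta^2$. For fixed $E$ and finite $\Delta_0$, the bound (7) therefore tends to zero for every value of $G$.

### B. Recovering the Original Guarantee

**Corollary 1 (Theorem 1 of [1]).** *Under Assumption 1, if $\eta\le1/(8L_{\rm eff}E)$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2
\le\frac{4\Delta_0}{\eta ET}+4L_{\rm eff}\eta\sigma^2
+8L_{\rm eff}^2\eta^2E^2(\sigma^2+6EG^2)+2G^2 .
\tag{8}
$$

*For $T\ge64E$ and $\eta=1/(L_{\rm eff}\sqrt{TE})$, the left side is at most*

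$$
\mathcal O\!\left(\frac{L_{\rm eff}\Delta_0+\sigma^2}{\sqrt{TE}}\right)
+\mathcal O\!\left(\frac{E(\sigma^2+EG^2)}{T}\right)+2G^2 .
\tag{9}
$$

Compared with (8), the bound (6) halves the first two terms, divides the third by at least $4E$, and omits the fourth.

**Remark 1 (Linear speedup).** The shorter proof retains the speedup in the number of clients obtained in [5]–[7]. If the clients sample independently, the stochastic term in (6) can be multiplied by $\sum_cp_c^2$.

## V. Conclusion and Future Work

Centering the local gradients lets the descent inequality absorb client drift directly, even when the clients have different objectives. This removes the drift lemma from the proof of the FedSLM convergence theorem and improves its conclusion. The argument uses full participation, as in [1], through the identity $\sum_cp_cb_c=0$. A natural next case is client sampling, where this identity holds only in expectation.

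## Appendix: Proofs

### A. Mathematical Preliminaries

By (1), $\|\mathbf U\|_2\|\mathbf V\|_2\le\lambda_1\kappa(\mathbf S)$. Hence $\nabla f_c(x)=\mathbf U^\top\nabla\mathcal L_c(\mathbf Ux\mathbf V)\mathbf V^\top$ is Lipschitz with constant $L\|\mathbf U\|_2^2\|\mathbf V\|_2^2\le L_{\rm eff}$, and so is $\nabla f$. Integrating along a segment gives the descent inequality

$$
f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac{L_{\rm eff}}2\|x'-x\|^2 .
\tag{10}
$$

All expectations below are finite, because the gradients grow at most linearly and the noise is square integrable.

### B. Proof of Theorem 1

Fix a round $t$ and take expectations conditionally on its start, so that $x_t$, $g$ and the $b_c$ are fixed. Write

$$
\gamma\triangleq\eta E,\qquad
a\triangleq L_{\rm eff}\gamma\le\tfrac13,\qquad
\operatorname{avg}z\triangleq\frac1E\sum_cp_c\sum_{e<E}\mathbb E\,z_{c,e},\qquad
M\triangleq\operatorname{avg}\|u\|^2 .
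$$

By Assumption 1(b), the errors $\xi_{c,0},\dots,\xi_{c,E-1}$ have mean zero and are pairwise uncorrelated. Thus, for any fixed $b$ and any $k\le E$, Cauchy–Schwarz gives

$$
\begin{aligned}
\mathbb E\Bigl\|\sum_{e<k}(u_{c,e}+b+\xi_{c,e})\Bigr\|^2
&\le2\,\mathbb E\Bigl\|\sum_{e<k}u_{c,e}\Bigr\|^2+2\,\mathbb E\Bigl\|kb+\sum_{e<k}\xi_{c,e}\Bigr\|^2\\
&\le2E\sum_{e<E}\mathbb E\|u_{c,e}\|^2+2E^2\|b\|^2+2E\sigma^2 .
\end{aligned}
$$

Apply this to the two identities in (3). For the first, take $b=b_c$ and use Assumption 1(c). For the second, take $b=0$ and use convexity of $\|\cdot\|^2$. We obtain

$$
\operatorname{avg}\|y-x_t\|^2\le2\gamma^2\Bigl(M+G^2+\frac{\sigma^2}E\Bigr),
\qquad
\mathbb E\|x_{t+1}-x_t\|^2\le2\gamma^2\Bigl(M+\frac{\sigma^2}E\Bigr).
\tag{11}
$$

Therefore

$$
\begin{aligned}
\frac2\gamma\bigl(\mathbb Ef(x_{t+1})-f(x_t)\bigr)
&\overset{\text{(i)}}\le-2\operatorname{avg}\langle g,u\rangle+\frac{L_{\rm eff}}\gamma\,\mathbb E\|x_{t+1}-x_t\|^2\\
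&\overset{\text{(ii)}}\le-\|g\|^2-M+L_{\rm eff}^2\operatorname{avg}\|y-x_t\|^2+\frac{L_{\rm eff}}\gamma\,\mathbb E\|x_{t+1}-x_t\|^2\\
&\overset{\text{(iii)}}\le-\|g\|^2-(1-2a-2a^2)M+\frac{2a\sigma^2}E+2a^2\Bigl(G^2+\frac{\sigma^2}E\Bigr).
\end{aligned}
$$

Here (i) uses (10), (3) and $\mathbb E\,\xi_{c,e}=0$. Step (ii) is (5) with $v=u_{c,e}$, followed by (4) and smoothness. Step (iii) is (11).

Since $2a+2a^2\le8/9$, the term in $M$ can be dropped. Take total expectations, average over $t=0,\dots,T-1$, and use $f(x_T)\ge\inf f$. This gives (6).

The choice $\eta=1/(L_{\rm eff}\sqrt{TE})$ has $a=\sqrt{E/T}\le1/3$ when $T\ge9E$, and substituting it gives (7). ∎

### C. Proofs of Corollary 1 and Remark 1

The hypotheses of Corollary 1 imply those of Theorem 1. Since $E\ge1$, the bounds (6) and (7) imply (8) and (9) term by term. ∎

For Remark 1, independent sampling makes all the $\xi_{c,e}$ in a round pairwise uncorrelated, so $\mathbb E\|\sum_cp_c\sum_{e<E}\xi_{c,e}\|^2\le E\sigma^2\sum_cp_c^2$. Separating this sum in (3) before applying convexity improves the second bound in (11) to $2\gamma^2\bigl(M+\frac{\sigma^2}{E}\sum_cp_c^2\bigr)$. The rest of the proof is unchanged. ∎
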